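\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{The sharp rate of continuous time approximation\\ of Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ces\`aro means of the flow $\dot u_j\in-\partial_{x_j}f_j(u)$ of a monotone game are known to converge weakly to a Nash equilibrium. We determine how much a player can gain by deviating from the mean at time $t$. If the set of strategy profiles has diameter $D$ and each cost has $k$ bounded derivatives in its own player's variable, the gain in the worst case is
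$$
(1+o(1))\frac{D^2\log t}{2kt}
$$
for any number $N\ge 2$ of players. The upper bound holds in infinite dimensions and for nonsmooth costs. With three players, no other way of processing the path removes the logarithm. Our argument also shows that either the weak continuity hypothesis or the interior hypothesis can be dropped from the approximation theorem of Awi, Hynd and Mawi.
\end{abstract}

\section{Introduction}
Consider a game in which player $j\in\{1,\dots,N\}$ picks a strategy from a set $X_j$ and pays a cost $f_j:X\to\R$, where $X:=X_1\times\dots\times X_N$. We write $(y_j,x_{-j})$ for the profile obtained from $x\in X$ when player $j$ switches to $y_j$. The most that a player can gain from such a switch is
$$
\gap(x):=\max_{1\le j\le N}\ \sup_{y_j\in X_j}\big(f_j(x)-f_j(y_j,x_{-j})\big).
$$
Thus $x$ is a {\it Nash equilibrium} when $\gap(x)=0$, and an $\eps$-equilibrium when $\gap(x)\le\eps$.

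Suppose for now that the $X_j$ are convex subsets of Euclidean space and the costs are smooth. Set $F:=(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N)$. The game is {\it monotone} if
\begin{equation}\label{mono}
(F(x)-F(y))\cdot(x-y)\ge 0\qquad(x,y\in X).
\end{equation}
Awi, Hynd and Mawi \cite{AHM} studied the flow $\dot u=-F(u)$, constrained to $X$, together with its nonsmooth and infinite dimensional versions. Their main theorem says that the flow is well posed and that, if there is an equilibrium, the Ces\`aro mean
$$
\bar u(t):=\frac1t\int_0^tu(\tau)d\tau
$$
converges weakly to one. It does not say whether $\bar u(t)$ is nearly an equilibrium at any finite time.

The classical quantitative fact about such means \cite{Bruck,Nem} is that
\begin{equation}\label{mintygap}
\sup_{y\in X}F(y)\cdot(\bar u(t)-y)\le\frac{D^2}{2t},
\end{equation}
where $D$ is the diameter of $X$. The left hand side is not $\gap(\bar u(t))$. The usual passage from one to the other requires $F$ to be Lipschitz and gives $\gap(\bar u(t))=O(t^{-1/2})$. We will show that the true order is $(\log t)/t$, even for costs which are only H\"older continuous. We will also find the best constant for each integer order of smoothness.

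\subsection{Two concrete examples}
The first example of \cite{AHM} has $X=[-1,1]^2$ and $f_1=-f_2=x_1x_2$. The path starting at $(1,0)$ is $u(t)=(\cos t,\sin t)$. Since $\gap(x)\le|x_1|+|x_2|$, we have
$$
\gap(\bar u(t))\le 3/t.
$$
This rate is typical of zero-sum games, and in view of \eqref{mintygap} one might expect it in general.

Now take $X=[0,1]\times[0,R]$ and
$$
f_1(x)=\tfrac12x_1^2,\qquad f_2(x)=-x_1^2\log(1+x_2).
$$
This game is monotone, since
$$
DF(x)\xi\cdot\xi=\Big(\xi_1-\frac{x_1\xi_2}{1+x_2}\Big)^2.
$$
At the point $x=(1,0)$ we find
$$
F(y)\cdot(x-y)=y_1(1-y_1)+\frac{y_1^2y_2}{1+y_2}\le1\qquad(y\in X),
$$
and yet the second player gains $\log(1+R)$ by deviating. We will see that a logarithm is the most that can be lost in this way, and that the mean of the flow can land on just such a point.

\subsection{A general setting}\label{setting}
Let $V$ be a real reflexive Banach space which is continuously and densely embedded in a Hilbert space $H$, so that $V\subset H\subset V^*$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and duality pairing of $V$, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $H$. The same symbols are used on $V^N$ and $H^N$, with $\|x\|^2=\sum_j\|x_j\|^2$ and $|x|^2=\sum_j|x_j|^2$.

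Let $X_1,\dots,X_N\subset V$ be nonempty, closed and convex. For $x\in X$, put
$$
\partial_{x_j}f_j(x):=\{\zeta\in V^*: f_j(z_j,x_{-j})\ge f_j(x)+(\zeta,z_j-x_j)\text{ for all }z_j\in X_j\}
$$
and $\partial f(x):=\partial_{x_1}f_1(x)\times\dots\times\partial_{x_N}f_N(x)$. These sets are stable under the addition of normal vectors to $X$, so they already account for the constraints. We set $\partial f(x):=\emptyset$ for $x\notin X$. Our basic assumptions are
\begin{equation}\label{basic}
\begin{cases}
y_j\mapsto f_j(y_j,x_{-j})\text{ is convex and lower semicontinuous for all $j$ and $x\in X$,}\\[4pt]
(p-q,x-y)\ge0\text{ whenever $p\in\partial f(x)$ and $q\in\partial f(y)$,}
\end{cases}
\end{equation}
and that for some $c\in V^N$
\begin{equation}\label{coercive}
\frac{|x|^2+(p,x-c)}{\|x\|}\to\infty\quad\text{as $\|x\|\to\infty$ with $p\in\partial f(x)$.}
\end{equation}
Condition \eqref{coercive} only serves to relate the two norms. It is vacuous if $X$ is bounded in $V^N$, and it follows from \eqref{basic} if $V=H$.

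We call the game {\it admissible} if \eqref{basic}, \eqref{coercive} and {\it at least one} of the following hold.
\begin{enumerate}[(a)]
\item $\partial f(x)\neq\emptyset$ for each $x\in X$.
\item Each $X_j$ has nonempty interior, and each function $x\mapsto f_j(y_j,x_{-j})$ is continuous along line segments.
\item Each $f_j$ is weakly lower semicontinuous, and each function $x\mapsto f_j(y_j,x_{-j})$ is weakly upper semicontinuous.
\end{enumerate}
Condition (a) is automatic if every $X_j=V$, or if every $f_j$ is locally Lipschitz in its own variable. In these cases no continuity in the other players' strategies is assumed.

The initial value problem is
\begin{equation}\label{IVP}
\begin{cases}
\dot u(t)+\partial f(u(t))\ni0\quad\text{for a.e. }t\ge0,\\
u(0)=u^0,
\end{cases}
\end{equation}
with $u^0$ in ${\cal D}:=\{x\in X:\partial f(x)\cap H^N\ne\emptyset\}$. Here is our first result.

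\begin{thm}\label{main}
Suppose the game is admissible and $u^0\in{\cal D}$.
\begin{enumerate}[$(i)$]
\item Problem \eqref{IVP} has exactly one Lipschitz solution $u:[0,\infty)\to H^N$. It satisfies $u(t)\in{\cal D}$ and $\bar u(t)\in X$ for all $t>0$.

\item If the game has a Nash equilibrium, then $\bar u(t)$ converges weakly in $H^N$ to one.

\item Let $t,D>0$ be such that $|u(\tau)-u^0|\le D$ for $0\le\tau\le t$, and write $x=\bar u(t)$. Fix $j$ and $y_j\in X_j$, and set
\begin{equation}\label{psi}
\psi(s):=f_j\big(x_j+s(y_j-x_j),x_{-j}\big),\qquad0\le s\le1.
\end{equation}
Then for $0<s\le1$,
\begin{equation}\label{master}
\psi(s)-f_j(y_j,x_{-j})\le\frac{D^2}{2t}\log\frac1s+\frac{D|y_j-x_j|}{t}.
\end{equation}

\item Suppose also that $|\psi(s)-P(s)|\le Ks^\beta$ on $[0,1]$, where $\beta>0$, $K\ge0$ and $P$ is a polynomial of degree less than $\beta$. Then
\begin{equation}\label{rate}
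f_j(x)-f_j(y_j,x_{-j})\le\frac{D^2}{2t}\left(\frac1\beta\log^+\frac{2Kt}{D^2}+C_\beta\right)+\frac{D|y_j-x_j|}{t},
\end{equation}
where $C_\beta$ depends only on $\beta$.
\end{enumerate}
\end{thm}

One may take for $D$ the diameter of $X$ in $H^N$, or $2|u^0-z|$ for any equilibrium $z$. Part $(iv)$ applies with $\beta\le1$ to costs which are H\"older or Lipschitz in the player's own variable. It applies with $K=0$ to costs which are polynomials of bounded degree in that variable, and then it gives the rate $1/t$.

Parts $(i)$ and $(ii)$ are the conclusions of Theorem 1.1 of \cite{AHM}. There each $X_j$ has nonempty interior, each $f_j$ is weakly lower semicontinuous, and $x\mapsto\sum_jf_j(y_j,x_{-j})$ is weakly continuous. Each term of this sum is then weakly continuous, so both (b) and (c) hold. Condition \eqref{coercive} is not listed in \cite{AHM}. However, the proof there treats $x\mapsto x+\partial f(x)$ as strongly monotone in the norm of $V$, which implies \eqref{coercive}. Part $(i)$ is false without some such condition (Remark \ref{needcoercive}).

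Our second result is that the leading term of \eqref{rate} is exact.

\begin{thm}\label{sharp}
Fix integers $N\ge2$, $k\ge1$ and numbers $D,K>0$. Consider the admissible $N$-player games in which $X$ has diameter at most $D$ in $H^N$ and every function \eqref{psi}, for $x\in X$ and $y_j\in X_j$, has a $K$-Lipschitz derivative of order $k-1$. Let $\Gamma(t)$ be the supremum of $\gap(\bar u(t))$ over these games and all $u^0\in{\cal D}$. Then
$$
\lim_{t\to\infty}\frac{t\,\Gamma(t)}{\log t}=\frac{D^2}{2k}.
$$
The limit is unchanged if we also require that each $X_j$ be an interval and that each $f_j$ be $C^\infty$, with all partial derivatives of order at most $k$ bounded by $K$.
\end{thm}

Theorem \ref{main} is proved in section \ref{sec2} and Theorem \ref{sharp} in section \ref{sec3}. Section \ref{sec3} contains two further lower bounds. One shows that no rule which selects a point from the observed path improves on the order $(\log t)/t$. The other shows that for Lipschitz costs no faster rate is valid, even with a constant depending on the game. Section \ref{sec4} gives applications in function spaces.

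The use of this flow to find equilibria goes back to Rosen \cite{Rosen} and Fl\aa m \cite{Flam}. After \cite{AHM}, Hynd \cite{Hynd} proved $(i)$ and $(ii)$ for weak* continuous games on weak* compact sets, a setting which falls under (c). The order $1/t$ for the gap of an average is known for convex-concave zero-sum games \cite{Nem}, and for games in which each cost is concave in the opponents' strategies and the total cost is convex \cite{JNT}; see also \cite{EMN}. It also follows from a computation in the introduction of \cite{Hynd}, under a condition on the values of the costs which is stronger than \eqref{mono}. That computation tests an averaged inequality against unilateral deviations, as we will do.

For general monotone games with Lipschitz $F$, the last iterates of the extragradient and optimistic gradient methods have the rate $t^{-1/2}$ \cite{GPD,COZ}. The rate $1/t$ can be reached by changing the dynamics with an anchoring or Tikhonov term \cite{CZ,BDL}. Our lower bounds show that the unmodified flow cannot match it. Finally, inequality \eqref{enlarge} below defines the enlargement of a monotone operator \cite{BIS,MLT}, which for a convex function is known to be larger in general than the $\eps$-subdifferential. We are not aware of an earlier bound on $\gap(\bar u(t))$ better than $t^{-1/2}$ for general monotone games, or of an earlier example in which the rate $1/t$ fails for Lipschitz costs.

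\section{Approximation theorem}\label{sec2}
We first collect the standard results that we need. We then prove one inequality for unilateral deviations, which yields both the maximality of $\partial f$ and the rate. The game is assumed admissible in the lemmas, propositions and corollaries of this section.

\subsection{Maximal monotone operators}
Let $W$ be a reflexive Banach space. An operator $B:W\to2^{W^*}$ is monotone if $(p-q,x-y)\ge0$ whenever $p\in Bx$ and $q\in By$. It is maximal if it has no proper monotone extension, and its domain is $D(B)=\{x:Bx\ne\emptyset\}$. Every monotone operator has a maximal extension. Continuous linear monotone maps are maximal, and so is the normal cone $n_C$ of a nonempty closed convex set $C$. The next theorem can be found in \cite{Rock} and in Chapter 2 of \cite{Barbu}.

\begin{theorem}[Rockafellar, Browder]
Let $B_1,B_2:W\to2^{W^*}$ be maximal monotone. If $D(B_1)$ meets the interior of $D(B_2)$, then $B_1+B_2$ is maximal monotone. If there is $c\in W$ such that $(p,x-c)/\|x\|\to\infty$ as $\|x\|\to\infty$ with $p\in B_1x$, and in particular if $D(B_1)$ is bounded, then $B_1$ is onto.
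\end{theorem}

As in \cite{AHM}, the flow will come from the results of \cite{Minty,Brezis,BB}.

\begin{theorem}[Minty, Br\'ezis, Baillon--Br\'ezis]
Let $A$ be a monotone operator on a Hilbert space with $I+A$ onto, and let $u^0\in D(A)$. There is a unique Lipschitz $u$ on $[0,\infty)$ with $u(0)=u^0$ and $\dot u+Au\ni0$ a.e., and it takes its values in $D(A)$. If $0\in Az$, then $|u(t)-z|$ is nonincreasing and $\bar u(t)$ converges weakly to a zero of $A$.
\end{theorem}

In case (c) we will also use the minimax inequality of \cite{Fan}.

\begin{theorem}[Ky Fan]
Let $C$ be a nonempty compact convex set in a Hausdorff topological vector space. Suppose $\Psi:C\times C\to\R$ is lower semicontinuous in its first variable, concave in its second, and zero on the diagonal. Then there is $x\in C$ with $\Psi(x,z)\le0$ for all $z\in C$.
\end{theorem}

\subsection{Unilateral deviations}
The set $\partial f(v)$ may be empty at the points where we would like to use it. The following lemma provides a substitute.

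\begin{lem}\label{approx}
Fix $j$ and $v\in X$. In case {\rm(b)}, assume that $v_j$ is interior to $X_j$. There are $v^n\in X$ and $q^n\in\partial f(v^n)$ such that $\|v^n-v\|\to0$,
\begin{equation}\label{ap1}
\limsup_{n\to\infty}\,(q^n,v^n-v)\le0,
\end{equation}
and
\begin{equation}\label{ap2}
\limsup_{n\to\infty}\,(q^n_j,z_j-v_j)\le f_j(z_j,v_{-j})-f_j(v)\qquad(z_j\in X_j).
\end{equation}
\end{lem}

\begin{proof}
In case (a), use constant sequences.

In case (b), choose an interior point $e$ of $X$ with $e_j=v_j$, and set $v^n=v+(e-v)/n$. A lower semicontinuous convex function on a Banach space has subgradients in the interior of its domain, so we may pick $q^n\in\partial f(v^n)$. Monotonicity between $v^n$ and $v^1=e$ gives
$$
(q^n,v^n-v)=\tfrac1n(q^n,e-v)\le\tfrac1n(q^1,e-v),
$$
and \eqref{ap1} follows. Since $v^n_j=v_j$, we also have
$$
(q^n_j,z_j-v_j)\le f_j(z_j,v^n_{-j})-f_j(v_j,v^n_{-j}).
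$$
Continuity along segments now gives \eqref{ap2}.

In case (c), it will be useful later to allow any $v\in V^N$ at first. Choose $e\in X$, with $e=v$ if $v\in X$. Put $R=\|e-v\|+1$ and
$$
C=\{x\in X:\|x_i-v_i\|\le R\text{ for all }i\},\qquad g_i(x)=f_i(x)+n\|x_i-v_i\|^2.
$$
The set $C$ is weakly compact. Ky Fan's theorem applies to $\Psi(x,z)=\sum_i(g_i(x)-g_i(z_i,x_{-i}))$ and gives $v^n\in C$ with $\Psi(v^n,\cdot)\le0$. Taking $z=e$, we get
\begin{equation}\label{fanbound}
\|v^n-v\|^2\le\|e-v\|^2+\frac1n\max_{x\in C}\sum_{i=1}^N\big(f_i(e_i,x_{-i})-f_i(x)\big).
\end{equation}
The maximum is finite by (c), so $\|v^n-v\|<R$ for large $n$. Taking $z=(z_i,v^n_{-i})$ then shows that $v^n_i$ is a local, and hence global, minimizer of the convex function $g_i(\cdot,v^n_{-i})$ on $X_i$. By the sum rule there is $q^n\in\partial f(v^n)$ such that each $-q_i^n$ is a subgradient of $n\|\cdot-v_i\|^2$ at $v_i^n$. In particular,
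\begin{equation}\label{fansign}
(q^n_i,v^n_i-v_i)\le-n\|v^n_i-v_i\|^2\qquad(i=1,\dots,N).
\end{equation}
If $v\in X$, then $v^n\to v$ by \eqref{fanbound}, and \eqref{ap1} follows from \eqref{fansign}. Moreover,
$$
(q^n_j,z_j-v_j)\le(q^n_j,z_j-v^n_j)\le f_j(z_j,v^n_{-j})-f_j(v^n),
$$
so \eqref{ap2} follows from (c).
\end{proof}

\begin{lem}\label{key}
Suppose $x\in X$, $p\in(V^*)^N$ and $\eps\ge0$ satisfy
\begin{equation}\label{enlarge}
(q-p,v-x)\ge-\eps\quad\text{for all $v\in X$ and $q\in\partial f(v)$.}
\end{equation}
Fix $j$ and $y_j\in X_j$, put $w=y_j-x_j$, and define $\psi$ by \eqref{psi}. Then
\begin{equation}\label{logineq}
\psi(r)-\psi(s)\ge(r-s)(p_j,w)-\eps\log\frac rs\qquad(0<s<r\le1).
\end{equation}
\end{lem}

\begin{proof}
In case (b), assume at first that $y_j$ is interior to $X_j$, so that $x_j+sw$ is interior as well. Apply Lemma \ref{approx} at $v=(x_j+sw,x_{-j})$. As $v$ and $x$ differ only in the $j$th entry, \eqref{enlarge} gives
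$$
-\eps\le(q^n-p,v^n-x)=(q^n,v^n-v)-(p,v^n-v)+s(q^n_j-p_j,w).
$$
By \eqref{ap1}, $\liminf_n(q^n_j,w)\ge(p_j,w)-\eps/s$. Now \eqref{ap2} with $z_j=x_j+rw$ yields
$$
\psi(r)-\psi(s)\ge(r-s)(p_j,w)-\eps\,\frac{r-s}{s}.
$$
This holds for all $0<s<r\le1$. Summing it over the intervals of a partition of $[s,r]$ and letting the mesh tend to zero, we obtain \eqref{logineq}.

To finish case (b), apply \eqref{logineq} with $y_j+\theta(e_j-y_j)$ in place of $y_j$, where $e_j$ is interior to $X_j$ and $0<\theta\le1$. As $\theta\to0$, the two points at which $f_j(\cdot,x_{-j})$ is evaluated move along segments of $X_j$. A finite lower semicontinuous convex function is continuous on each closed segment, so we may pass to the limit.
\end{proof}

\begin{prop}\label{maximal}
The operator $\partial f:V^N\to2^{(V^*)^N}$ is maximal monotone.
\end{prop}

\begin{proof}
It is enough to find a maximal monotone extension $B$ of $\partial f$ with $D(B)\subset X$. Indeed, if $p\in Bx$, then \eqref{enlarge} holds with $\eps=0$. The function $\psi$ is continuous on $[0,1]$, so we may take $r=1$ and $s\to0$ in \eqref{logineq}. This gives $p_j\in\partial_{x_j}f_j(x)$ for each $j$, and hence $B=\partial f$.

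Let $M$ be any maximal monotone extension of $\partial f$. In case (b), $D(M)$ contains the interior of $X$. So $B=M+n_X$ is maximal, extends $\partial f$, and has its domain in $X$.

In the other two cases we claim that $B=M$ works. Suppose instead that $p\in Mx$ with $x\notin X$. In case (a), let $v$ be a point of $X$ nearest to $x$. Separating $X$ from the open ball about $x$ of radius $\|x-v\|$ gives $\nu\in n_X(v)$ with $(\nu,x-v)>0$. Pick $q\in\partial f(v)$. Then $q+\lambda\nu\in\partial f(v)$ for all $\lambda>0$, while $(q+\lambda\nu-p,v-x)\to-\infty$ as $\lambda\to\infty$. This contradicts the monotonicity of $M$.

In case (c), use the construction in Lemma \ref{approx} with $v=x$. The points $v^n$ are bounded, and $(q^n,v^n-x)\le-n\operatorname{dist}(x,X)^2$ by \eqref{fansign}. Thus $(q^n-p,v^n-x)\to-\infty$, which is again a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
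\begin{proof}[Proof of parts $(i)$ and $(ii)$]
Define $Ax=\partial f(x)\cap H^N$ for $x\in X$, and $Ax=\emptyset$ for all other $x\in H^N$. This is a monotone operator on $H^N$ with domain ${\cal D}$, and its zeros are the Nash equilibria.

By Proposition \ref{maximal} and the sum theorem, $x\mapsto x+\partial f(x)$ is maximal monotone on $V^N$. It is onto $(V^*)^N$ by \eqref{coercive}, since $\langle x,c\rangle=O(\|x\|)$. So each $h\in H^N$ has the form $x+p$ with $p\in\partial f(x)$, and then $p=h-x\in H^N$. Therefore $I+A$ is onto. The theorem of Minty, Br\'ezis and Baillon--Br\'ezis now gives $(i)$ and $(ii)$, except for the claim $\bar u(t)\in X$.

Since $u$ and $\dot u$ are bounded in $H^N$ on $[0,t]$, condition \eqref{coercive} with $p=-\dot u(\tau)$ gives $R$ such that
\begin{equation}\label{Vbound}
\|u(\tau)\|\le R\quad\text{for a.e. }\tau\in[0,t].
\end{equation}
The convex set $\{x\in X:\|x\|\le R\}$ is weakly compact in $V^N$ and therefore closed in $H^N$. Hence it contains $\bar u(t)$.
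\end{proof}

\begin{proof}[Proof of part $(iii)$]
Let $x=\bar u(t)$. The identity $(q,x)=\frac1t\int_0^t(q,u(\tau))d\tau$ holds for $q\in H^N$. It extends to all $q\in(V^*)^N$ by \eqref{Vbound} and the density of $H$ in $V^*$. If $q\in\partial f(v)$, monotonicity gives
$$
(q,v-u(\tau))\ge\langle-\dot u(\tau),v-u(\tau)\rangle=\frac{d}{d\tau}\frac12|u(\tau)-v|^2
$$
for a.e. $\tau$. Averaging over $[0,t]$, we find
$$
(q,v-x)\ge\frac{|u(t)-v|^2-|u^0-v|^2}{2t}=\frac{|u(t)-x|^2-|u^0-x|^2}{2t}+\Big\langle\frac{u^0-u(t)}t,v-x\Big\rangle.
$$
As $|u^0-x|\le D$, inequality \eqref{enlarge} holds with
$$
p=\frac{u^0-u(t)}{t}\quad\text{and}\quad\eps=\frac{D^2}{2t}.
$$
Set $b=D|y_j-x_j|/t$ and $\varphi(s)=\psi(s)+bs$. Since $|\langle p_j,y_j-x_j\rangle|\le b$, Lemma \ref{key} shows that
\begin{equation}\label{philog}
\varphi(s)-\varphi(r)\le\eps\log\frac rs\qquad(0<s\le r\le1).
\end{equation}
Taking $r=1$ gives \eqref{master}.
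\end{proof}

\begin{proof}[Proof of part $(iv)$]
We keep the same notation. The function $\varphi$ is convex and continuous, so it has a minimizer $s_*\in[0,1]$, and
$$
\psi(0)-\psi(1)=\varphi(0)-\varphi(1)+b\le\varphi(0)-\varphi(s_*)+b.
$$
We may assume $s_*>0$. Put $\sigma=\min\{s_*,(\eps/K)^{1/\beta}\}$, with $\sigma=s_*$ if $K=0$. By \eqref{philog},
\begin{equation}\label{outer}
\varphi(\sigma)-\varphi(s_*)\le\frac\eps\beta\log^+\frac K\eps.
\end{equation}

It remains to estimate $\varphi(0)-\varphi(\sigma)$. The polynomial $Q(s)=P(s)+bs-\varphi(\sigma)$ has degree at most $\lceil\beta\rceil$, and
$$
|\varphi(s)-\varphi(\sigma)-Q(s)|\le K\sigma^\beta\le\eps\qquad(0\le s\le\sigma).
$$
As $\varphi$ is nonincreasing on $[0,s_*]$, \eqref{philog} gives $0\le\varphi-\varphi(\sigma)\le\eps\log2$ on $[\sigma/2,\sigma]$. Thus $|Q|\le2\eps$ on that interval. By scaling and the equivalence of norms on polynomials of degree at most $\lceil\beta\rceil$, there is $c_\beta$ with $|Q(0)|\le c_\beta\max_{[\sigma/2,\sigma]}|Q|$. Consequently
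$$
\varphi(0)-\varphi(\sigma)\le(2c_\beta+1)\eps.
$$
Adding this to \eqref{outer} proves \eqref{rate}.
\end{proof}

\begin{cor}\label{exist}
If $X$ is bounded in $V^N$, the game has a Nash equilibrium.
\end{cor}

\begin{proof}
The operator $\partial f$ is maximal monotone with bounded domain, so $0$ is in its range.
\end{proof}

Estimate \eqref{master} can also turn weak convergence in $H$ into norm convergence in $V$. The next statement concerns one player's cost, and the game need not be strongly monotone.

\begin{cor}
Assume {\rm(c)}, suppose the game has a Nash equilibrium, and let $z$ be the weak limit of $\bar u(t)$. Suppose that for some $j$ there is $\mu>0$ with
$$
f_j\Big(\frac{x_j+y_j}2,x_{-j}\Big)\le\frac{f_j(x)+f_j(y_j,x_{-j})}2-\mu\|x_j-y_j\|^2\qquad(x\in X,\ y_j\in X_j).
$$
Then $\|\bar u_j(t)-z_j\|\to0$.
\end{cor}

\begin{proof}
Here $u$ is bounded in $H^N$, so $D$ and the number $R$ in \eqref{Vbound} can be chosen independent of $t$. It follows that $\bar u(t)\rightharpoonup z$ in $V^N$. Let $\psi_t$ be the function \eqref{psi} with $y_j=z_j$. By hypothesis and \eqref{master},
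$$
\frac\mu4\|\bar u_j(t)-z_j\|^2\le\frac{\psi_t(1/2)+\psi_t(1)}2-\psi_t(3/4)\le\psi_t(1)-\psi_t(3/4)+O(1/t).
$$
Condition (c) gives $\limsup_{t}\psi_t(1)\le f_j(z)\le\liminf_{t}\psi_t(3/4)$.
\end{proof}

\begin{rem}\label{needcoercive}
Condition \eqref{coercive} cannot be omitted when $V\ne H$. Take $N=1$, $X=V$ and $f_1(x)=-\langle h,x\rangle$ with $h\in H\setminus V$. Then \eqref{basic}, (a), (b) and (c) all hold, and ${\cal D}=V$. The only possible solution is $u^0+th$, which is not in $X$ for any $t>0$.
\end{rem}

\begin{rem}
Nor can (a), (b) and (c) all be omitted. On $X=[0,1]^2$ let $f_2=x_1+x_2-\sqrt{x_1x_2}$. Let $f_1=f_2$ where $x_2>0$, and let $f_1(x_1,0)=-\sqrt{x_1}$. Then $\partial f(x)$ is empty when $x_1x_2=0$ and equals $\nabla f_2(x)+n_X(x)$ otherwise. As $f_2$ is convex, \eqref{basic} holds. But the path from $(\frac12,\frac12)$ arrives at time $1$ at the origin, which is not in ${\cal D}$.
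\end{rem}

\section{Finite dimensional flows}\label{sec3}
We now take $V=H=\R^d$, so that any continuous costs satisfying \eqref{basic} are admissible. After recording the resulting estimate, we turn to lower bounds. All of these use $d=1$.

\subsection{Compact domains}
\begin{prop}\label{modulus}
Suppose $X$ is compact with diameter $D>0$, and $f_1,\dots,f_N$ are continuous and satisfy \eqref{basic}. Let $\omega$ be nondecreasing with $|f_j(x)-f_j(y_j,x_{-j})|\le\omega(|x_j-y_j|)$ for all $j,x,y_j$. Then for $u^0\in{\cal D}$ and $t>0$,
$$
\gap(\bar u(t))\le\inf_{0<s\le1}\Big\{\omega(sD)+\frac{D^2}{2t}\Big(2+\log\frac1s\Big)\Big\}.
$$
\end{prop}

\begin{proof}
Add the inequality $\psi(0)-\psi(s)\le\omega(sD)$ to \eqref{master}.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}
By Taylor's theorem, \eqref{rate} applies with $\beta=k$ to every game under consideration. Hence $\limsup_{t}t\,\Gamma(t)/\log t\le D^2/(2k)$.

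For the lower bound we will localize the second example of the introduction. The first player runs to the end of an interval and stops there. On the way, this player crosses a thin layer in which the others have a logarithmic incentive to move. The crossing is too quick for them to move far, but the first player's mean ends up inside the layer.

Fix $\theta\in(0,1)$, and choose $a\in C_c^\infty((0,\infty))$ with
$$
a(1)=1\quad\text{and}\quad\int_0^\infty a'(r)^2dr\le1+\theta.
$$
To obtain $a$, note that the piecewise linear function through $(0,0)$, $(1,1)$ and $(1+2/\theta,0)$ has energy $1+\theta/2$; approximate it in $H^1_0(0,1+2/\theta)$ and normalize. Set
$$
G(r)=\theta+\int_0^ra'(\rho)^2d\rho,\qquad\text{so that}\quad\theta\le G\le1+2\theta.
$$
Let $X=[0,\ell]\times[0,\theta\ell]^{N-1}$ with $\ell^2(1+(N-1)\theta^2)=D^2$, and let $u^0=(\ell,0,\dots,0)$. For a given large $t$, define
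$$
\eta=t^{-(1-\theta)/k},\qquad J=\int_0^\ell\frac{x\,dx}{G(x/\eta)},\qquad\eps=\frac Jt.
$$
Note that $\ell^2/(2+4\theta)\le J\le\ell^2/(2\theta)$. Writing $S(x)=x_2+\dots+x_N$, we take
$$
f_1(x)=\eps\int_0^{x_1/\eta}G(r)dr,\qquad f_j(x)=-\eps\,a(x_1/\eta)^2\log\Big(1+\frac{S(x)}\eta\Big)\quad(j\ge2).
$$

These functions are smooth. Their partial derivatives of order at most $k$ are
$$
O\big(\eps\eta^{-k}\log(1/\eta)\big)=O(t^{-\theta}\log t)
$$
uniformly on $X$, so the bounds required in the theorem hold for large $t$. The field $F$ has components $F_1=\eps G(x_1/\eta)/\eta$ and $F_j=-\eps a(x_1/\eta)^2/(\eta+S(x))$ for $j\ge2$. Since $G'=(a')^2$,
$$
DF(x)\xi\cdot\xi=\eps\left(\frac{a'(x_1/\eta)}{\eta}\,\xi_1-\frac{a(x_1/\eta)}{\eta+S(x)}\,S(\xi)\right)^2\ge0.
$$
Thus \eqref{basic} holds and the game is admissible.

The first coordinate of the flow solves $\dot u_1=-\eps G(u_1/\eta)/\eta$ until it reaches $0$, and then it stays there. This happens by time $\ell\eta/(\theta\eps)=\ell\eta t/(\theta J)$, which is less than $t$ when $t$ is large. Changing variables from $\tau$ to $x=u_1(\tau)$, we get
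$$
\bar u_1(t)=\frac1t\int_0^\ell\frac{\eta x\,dx}{\eps G(x/\eta)}=\frac{\eta J}{\eps t}=\eta.
$$

The other coordinates are nondecreasing. As long as they remain below $\theta\ell$, they satisfy
$$
\frac d{d\tau}(\eta+S(u))^2=2(N-1)\eps\,a(u_1/\eta)^2.
$$
Since $a(0)=0$, the same change of variables gives
$$
\int_0^\infty\eps\,a(u_1/\eta)^2d\tau=\int_0^\ell\frac{\eta\,a(x/\eta)^2}{G(x/\eta)}dx\le\frac{\eta^2}\theta\int_0^\infty a(r)^2dr.
$$
Hence $\eta+S(u)\le C\eta$ with $C$ independent of $t$. For large $t$ the upper constraints are therefore never reached, and $\eta+S(\bar u(t))\le C\eta$ as well.

Finally, let a player $j\ge2$ deviate from $\bar u(t)$ to $\theta\ell$. As $a(\bar u_1(t)/\eta)=1$, the gain is at least
$$
\eps\log\frac{\theta\ell}{C\eta}\ge\frac{\ell^2}{(2+4\theta)t}\Big(\frac{1-\theta}k\log t-O(1)\Big).
$$
It follows that
$$
\liminf_{t\to\infty}\frac{t\,\Gamma(t)}{\log t}\ge\frac{(1-\theta)D^2}{2k(1+2\theta)(1+(N-1)\theta^2)}.
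$$
Letting $\theta\to0$ completes the proof. \qed

\subsection{Other ways of using the path}
In the games above, $u(t)$ itself is an equilibrium. One might therefore hope to avoid the logarithm by using weighted means, or some nonlinear function of the path. The following proposition rules this out.

\begin{prop}
Let $X=[-1,1]^2\times[0,1]$, $u^0=(1,0,0)$ and $k\ge1$. There is $\kappa>0$ such that for every large $t$ there are two smooth monotone three-player games on $X$ with the following properties.
\begin{enumerate}[$(i)$]
\item All partial derivatives of the costs of order at most $k$ are bounded by $2$.
\item The two solutions starting at $u^0$ agree on $[0,t]$.
\item Every $x\in X$ has $\gap(x)\ge\kappa(\log t)/t$ in at least one of the games.
\end{enumerate}
\end{prop}

\begin{proof}
Write $x'=(x_1,x_2)$. Fix a smooth $a:\R^2\to\R$ which is $1$ for $|x'|\le1/4$ and $0$ for $|x'|\ge1/2$. Set $\mu=1/(2t)$, $\eps=\mu/\max|\nabla a|^2$ and $\eta=t^{-1/(k+1)}$. In both games,
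$$
f_1(x)=x_1x_2+\frac\mu2x_1^2\quad\text{and}\quad f_2(x)=-x_1x_2+\frac\mu2x_2^2.
$$
In the first game $f_3(x)=-\eps\,a(x')^2\log(1+x_3/\eta)$, and in the second $f_3(x)=x_3$. The second game is clearly monotone. So is the first, because
$$
DF(x)\xi\cdot\xi=\mu|\xi'|^2-\eps(\nabla a\cdot\xi')^2+\eps\Big(\nabla a\cdot\xi'-\frac{a\,\xi_3}{\eta+x_3}\Big)^2\ge0.
$$
Property $(i)$ holds for large $t$, as $\eps\eta^{-k}\log(1/\eta)\to0$. Since $e^{-\mu t}>1/2$, the path $e^{-\mu\tau}(\cos\tau,\sin\tau,0)$ solves both problems on $[0,t]$. This is $(ii)$.

Now let $x\in X$. The best gains of the first two players add up to at least $|x_1|+|x_2|-\mu$, which settles $(iii)$ when $|x'|\ge1/4$. If $x_3\ge\eta$, the third player gains at least $\eta\ge t^{-1/2}$ in the second game. In the remaining case $a(x')=1$ and $x_3<\eta$. The third player then gains at least $\eps\log(1/(2\eta))$ in the first game by moving to $1$.
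\end{proof}

\subsection{A single game}
The games considered so far depend on $t$. We now show that for costs which are Lipschitz in the player's own variable, the order cannot be improved by letting the constant depend on the game.

\begin{prop}
Let $\delta:(0,\infty)\to(0,\infty)$ satisfy $\delta(t)\to0$ as $t\to\infty$. There are continuous $f_1,f_2$ on $X=[0,1]\times[-2,1]$ which satisfy \eqref{basic} and are $8$-Lipschitz in their own variables, such that the solution starting at $(1,-2)$ has
$$
\limsup_{t\to\infty}\frac{t\,\gap(\bar u(t))}{\delta(t)\log t}=\infty.
$$
\end{prop}

\begin{proof}
Choose $\eta_n>0$ with $\eta_1\le1/32$ and $\eta_{n+1}\le\eta_n/4$, so small that $\delta(t)\le n^{-3}$ for $t\ge1/(16\eta_n)$. Let $\Lambda(r)=\max\{0,1-2|r-1|\}$, and put
$$
a(r)=\sum_{n=1}^\infty\frac{\sqrt{\eta_n}}n\Lambda(r/\eta_n),\qquad G(r)=1+\int_0^ra'(\rho)^2d\rho.
$$
The terms have disjoint supports and $a$ is absolutely continuous. Also $\int(a')^2=4\sum n^{-2}<7$, so $1\le G\le8$. Define
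$$
f_1(x)=\int_0^{x_1}G(r)dr,\qquad
f_2(x)=\begin{cases}-x_2,&x_2\le0,\\[2pt]\displaystyle-\int_0^{x_2}\min\{1,a(x_1)^2/s\}\,ds,&x_2>0.\end{cases}
$$
These functions are continuous, and each is convex and $8$-Lipschitz in its own variable.

Let us check monotonicity. Up to a normal vector to $X$, an element of $\partial f(x)$ has the form $(G(x_1),-m)$ with $m\in[0,1]$ and $mx_2\le a(x_1)^2$. Moreover, if $m<1$ then $x_2\ge0$ and $mx_2=a(x_1)^2$. Let $(G(y_1),-\tilde m)$ be such an element at $y$. By the Cauchy--Schwarz inequality,
$$
(G(x_1)-G(y_1))(x_1-y_1)\ge(a(x_1)-a(y_1))^2.
$$
So it suffices to show that $(m-\tilde m)(x_2-y_2)\le(a(x_1)-a(y_1))^2$. We may assume that the left side is positive, and by symmetry that $m>\tilde m$ and $x_2>y_2$. Then $y_2\ge0$ and $a(y_1)^2=\tilde my_2\le mx_2\le a(x_1)^2$. Therefore
$$
(m-\tilde m)(x_2-y_2)\le\big(\sqrt{mx_2}-\sqrt{\tilde my_2}\big)^2\le(a(x_1)-a(y_1))^2.
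$$

Along the flow, $u_1$ reaches $0$ by time $1$, and $u_2(\tau)=\tau-2$ for $\tau\le2$. The origin is an equilibrium, so the path stays there after time $2$. Thus for $t\ge2$,
$$
\bar u(t)=\Big(\frac Jt,-\frac2t\Big),\qquad J=\int_0^1\frac{x\,dx}{G(x)}\in\Big[\frac1{16},\frac12\Big].
$$
At $t_n=J/\eta_n\ge2$, we have $\alpha_n:=a(\bar u_1(t_n))^2=J/(n^2t_n)\le1/t_n$. By moving to $1$, the second player gains at least
$$
\int_{\alpha_n}^1\frac{\alpha_n}s\,ds\ge\frac{\log t_n}{16n^2t_n}\ge\frac n{16}\cdot\frac{\delta(t_n)\log t_n}{t_n}.
$$
This proves the claim.
\end{proof}

\section{Examples in function spaces}\label{sec4}
We close with two classes of games whose strategy sets typically have empty interior.

\subsection{$H=L^2(\Omega)$ with gradient constraints}
Let $\Omega\subset\R^d$ be a bounded domain, $V=H^1_0(\Omega)$ and $H=L^2(\Omega)$. Take
$$
X_j=\{w\in H^1_0(\Omega):|\nabla w|\le1\text{ a.e.}\},\qquad f_j(v)=\int_\Omega L_j(\nabla v_1,\dots,\nabla v_N)-h_jv_j\,dx,
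$$
where $h_j\in L^2(\Omega)$. We assume that $L_1,\dots,L_N:\R^{Nd}\to\R$ are continuous, grow at most quadratically, and satisfy \eqref{basic} on $\R^{Nd}$. Section 4.3 of \cite{AHM} treats these functionals without constraints when the $L_j$ are smooth and strongly monotone. Here the $L_j$ may be nonsmooth and degenerate, and $f_j$ need not be weakly continuous in $v_{-j}$.

\begin{prop}
For each $u^0\in{\cal D}$, problem \eqref{IVP} has a unique Lipschitz solution, and $\bar u(t)$ converges weakly in $L^2(\Omega)^N$ to a Nash equilibrium. If $D$ is the diameter of $X$ in $L^2(\Omega)^N$, then
$$
\gap(\bar u(t))\le\frac{D^2\log t}{2kt}+\frac Ct\qquad(t\ge1)
$$
holds with $k=1$ and $C$ independent of $t$ and $u^0$. It holds with a larger integer $k$ whenever the $L_j$ are $C^k$.
\end{prop}

\begin{proof}
Each $f_j(\cdot,v_{-j})$ is convex and continuous on all of $V$, so (a) holds. By the standard subdifferential calculus for integral functionals \cite{ET}, every element of $\partial_{v_j}f_j(v)$ has the form $-\operatorname{div}\xi_j-h_j+\nu_j$. Here $\xi_j\in L^2(\Omega;\R^d)$ lies a.e. in $\partial_{p_j}L_j(\nabla v)$, and $\nu_j$ is normal to $X_j$ at $v_j$. Integrating the monotonicity inequality for the $L_j$ gives \eqref{basic}. As $X$ is bounded in $V^N$, the game is admissible and has an equilibrium by Corollary \ref{exist}.

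Since $L_j$ is continuous and convex in $p_j$, it is Lipschitz in $p_j$ uniformly on compact sets. The gradient constraint then shows that part $(iv)$ of Theorem \ref{main} applies with $\beta=1$ and a single constant $K$ for all deviations. If $L_j$ is $C^k$, Taylor's theorem gives the same with $\beta=k$.
\end{proof}

\subsection{Mixed strategies}
In \cite{Hynd}, each $X_j$ is a weak* compact convex subset of the dual of a separable Banach space. The model case is the set of probability measures on a compact metric space. The costs are weak* continuous, convex in their own variables, and monotone. The dual space is embedded in a Hilbert space $H$ by means of a Gaussian measure, and on each $X_j$ the weak* topology agrees with both the norm and the weak topology of $H$.

With $V=H$ such a game satisfies (c), and \eqref{IVP} is the flow considered in \cite{Hynd}. Theorem \ref{main} therefore recovers Theorem 1.1 of that paper and supplies a rate. In the model case, for instance, suppose each cost is H\"older continuous in total variation with respect to the player's own strategy, uniformly in the other strategies. Then $\gap(\bar u(t))=O((\log t)/t)$.

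\end{document}
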